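# Unsupervised Risk Estimation with Arbitrarily Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a model's test risk can be estimated from unlabeled data however rare some of the classes are. Given three conditionally independent views, the guarantee of Steinhardt and Liang (2016) requires a sample size polynomial in $1/\pi_{\min}$, where $\pi_{\min}$ is the smallest class probability. We remove this dependence whenever the class-conditional second moments of the loss are bounded, and we show that some such bound is needed to retain the $1/\epsilon^2$ rate. Our estimator runs in polynomial time, and its sample size is linear in the number of classes $k$. It is minimax optimal up to a constant for recovering the classes on average, and up to a factor of $\log k$ for the risk. On long-tailed data, it automatically replaces $k$ by the number of classes that carry most of the mass.

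## 1 Introduction

Does evaluating a model without labels become harder when some classes almost never occur? We study this question for *unsupervised risk estimation* (Donmez et al., 2010), in which one sees $m$ inputs from a test distribution and must report the expected loss of a fixed model. Steinhardt and Liang (2016) solved this problem for inputs with three conditionally independent views. Their main theorem recovers the class probabilities and the conditional risk matrices, and hence the risk, from

$$
\mathrm{poly}(k,\pi_{\min}^{-1},\lambda^{-1},\tau)\cdot\log(2/\delta)/\epsilon^2
$$

samples. Here $\lambda$ is the smallest singular value of those matrices and $\tau$ is a second moment of the loss. A single very rare class makes this guarantee vacuous, even though that class barely affects the risk.

We prove that

$$
m=O\left(\frac{k\,\tau\,\bar\tau^3}{\lambda^6}\cdot\frac{\log(2/\delta)}{\epsilon^2}\right)
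$$

samples suffice for every class distribution, where $\bar\tau$ is the class-conditional version of $\tau$. At constant confidence, this is optimal up to a factor of $\log k$. For example, the total error rate of three conditionally independent classifiers can be estimated from $O(k/(\lambda^6\epsilon^2))$ unlabeled examples.

Why not treat the rare classes as noise? Wherever the cutoff is placed, the classes just below it can perturb the moments as much as those just above it. Searching for a large gap between class probabilities can cost a factor exponential in $k$. There is also a second obstacle: many rare classes with similar losses can together imitate one common class.

We address these obstacles separately. First, we produce a list of candidates that contains every class whose probability is large compared with the moment error *in that class's own direction*. This step is unaffected by the other classes, but it can produce false candidates. Second, a semidefinite program chooses candidates whose certificates are jointly well conditioned. We prove that false candidates have little total mass in any such choice.

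Section 2 states the upper and lower bounds and describes the estimator. Section 3 relaxes the assumptions, and Section 4 applies the estimator to learning. The appendices complete the proofs.

**Related Work.** Estimating accuracy from the agreement of independent predictors goes back to Dawid and Skene (1979); see also Jaffe et al. (2015). The closest result to ours is that of Steinhardt and Liang (2016), whose framework and reduction to moments we use. The standard finite-sample guarantees for multi-view models (Anandkumar et al., 2012, 2014; Bhaskara et al., 2014; Song et al., 2014) deteriorate as $\pi_{\min}\to0$, either explicitly or through the least singular value $\sigma$ of a second-moment matrix. For instance, the spectral stage of Zhang et al. (2014) uses $\tilde O(k^5/(\pi_{\min}^2\sigma^{13}\epsilon^2))$ samples. Abraham et al. (2023) obtain sharp parameter rates for two-state hidden Markov models, which also depend on the frequency of the rarer state. The two-class component of our lower bound resembles their reparametrization.

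Estimating only the observable distribution of a multi-view model is a different task (see Tang et al., 2026), since it does not require separating the classes. Pham et al. (2026) give recovery bounds for hidden Markov models that avoid the smallest initial-state probability, using global maximum likelihood. We know of no earlier three-view risk estimator with polynomial time and sample complexity and no dependence on $\pi_{\min}$.

Several of our tools are borrowed. The balancing step is a regularized form of operator and tensor scaling (Gurvits, 2004; Bürgisser et al., 2018). The Gaussian contraction step follows Ma et al. (2016). The risk lower bound uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 2 Framework and Estimation Algorithm

Let $(x,y)\sim p^*$, with $y\in\{1,\dots,k\}$ and $\pi_j=p^*(y=j)>0$. We observe $m$ independent copies of $x$ and want the risk $R(\theta)=\mathbf E[L(\theta;x,y)]$. The structural assumption is that of Steinhardt and Liang.

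**Assumption 1 (3-view).** *The input has three parts $x_1,x_2,x_3$ that are independent given $y$, and $L(\theta;x,y)=A(\theta;x)-\sum_{v=1}^3f_v(\theta;x_v,y)$.*

**Example 1 (Three Classifiers).** Let $f_v(\theta;x_v,i)$ indicate that classifier $v$ predicts $i$, and let $A=3$. Then $L$ counts the classifiers that err.

**Example 2 (Softmax Models).** If the logits are $f_1+f_2+f_3$, the log loss has the required form, with $A$ the log-partition function.

Put $h_v=(f_v(\theta;x_v,i))_{i=1}^k$ and $\mu_{vj}=\mathbf E[h_v\mid y=j]$. The *conditional risk matrix* $M_v$ has columns $\mu_{v1},\dots,\mu_{vk}$. Unlabeled data cannot reveal the names of the classes, so the target is Steinhardt and Liang's *optimistic risk*

$$
\tilde R=\mathbf E[A]-\max_{\sigma\in\mathrm{Sym}(k)}\sum_{j}\pi_j\sum_v(\mu_{vj})_{\sigma(j)}. \tag{1}
$$

It equals $R(\theta)$ whenever no relabeling lowers the risk. We treat $\mathbf E[A]$ as known. It is the mean of an observable, and estimating it takes $O((1+\mathrm{Var}(A)/\epsilon^2)\log(2/\delta))$ samples.

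Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $O(t)$ is an object of norm at most an absolute constant times $t$. The estimator is given numbers $\lambda>0$ and $\tau\le\bar\tau$ such that

$$
\min_v\sigma_k(M_v)\ge\lambda,\qquad \mathbf E[H]\le\tau,\qquad \max_j\mathbf E[H\mid y=j]\le\bar\tau, \tag{2}
$$

where $H=\sum_v\|h_v\|^2$.

The column of a class that never appears cannot be estimated. We therefore weight each column by its class probability, and measure error by

$$
\mathcal E=\min_{\sigma\in\mathrm{Sym}(k)}\sum_j\Big(|\hat\pi_{\sigma(j)}-\pi_j|+\frac{\pi_j}{\sqrt{\bar\tau}}\sum_v\|\hat\mu_{v\sigma(j)}-\mu_{vj}\|\Big).
$$

Let $\zeta_r$ be the probability mass outside the $r$ most likely classes, so that $\zeta_k=0$.

**Theorem 1.** *Suppose that Assumption 1 and (2) hold. For every $m$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

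$$
\mathcal E\le C\min_{1\le r\le k}\left\{\sqrt{\frac{r\,\tau\bar\tau^2\log(2/\delta)}{\lambda^6m}}+\frac{\bar\tau}{\lambda^2}\,\zeta_r\right\},
\qquad |\hat R-\tilde R|\le6\sqrt{\bar\tau}\,\mathcal E, \tag{3}
$$

*where $C$ is an absolute constant. In particular, $O\big(k\tau\bar\tau^3\lambda^{-6}\epsilon^{-2}\log(2/\delta)\big)$ samples give $|\hat R-\tilde R|\le\epsilon$. The running time is $O(mk^3)+\mathrm{poly}(k,\log(m/\delta))$.*

Running times count real arithmetic operations, and treat eigendecomposition and semidefinite programming as exact polynomial-time primitives.

**Interpretation.** Theorem 1 implies the sample bound of Steinhardt and Liang. Indeed, $\bar\tau=\tau/\pi_{\min}$ is always admissible, and after relabeling,

$$
\|\hat\pi-\pi\|_\infty\le\mathcal E,\qquad \|\hat M_v-M_v\|\le\sqrt{\bar\tau}\,\mathcal E/\pi_{\min}.
$$

For bounded losses, however, $\bar\tau$ can be chosen without reference to $\pi_{\min}$. In Example 1, $\tau=\bar\tau=3$.

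The minimum over $r$ can remove $k$ as well. Suppose that the $j$th largest class probability is $O(j^{-\beta})$ for some $\beta>1$. For fixed $\lambda,\bar\tau,\delta,\beta$, the error is then at most a constant times $m^{-(\beta-1)/(2\beta-1)}$, uniformly in $k$. The algorithm does not need to know $\beta$.

The next theorem shows that the case $r=k$ is essentially the best possible.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge C$ and $C\lambda^2\le\tau\le\bar\tau$. Consider estimators that succeed with probability at least $3/4$ on every instance satisfying Assumption 1 and (2).*

*(a) If $\epsilon\le c\tau/\bar\tau$, achieving $\mathcal E\le\epsilon$ requires*
$$m\ge c\,\frac{k\,\tau\bar\tau^2}{\lambda^6\epsilon^2}.$$

*(b) If $\epsilon\le c\tau/(\sqrt{\bar\tau}\log^2k)$, achieving $|\hat R-\tilde R|\le\epsilon$ requires*
$$m\ge c\,\frac{k}{\log k}\cdot\frac{\tau\bar\tau^3}{\lambda^6\epsilon^2}.$$

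The proof is in Appendix C. When $\tau\asymp\bar\tau$, all classes in the hard instances have probability $\Theta(1/k)$, so nearly balanced classes already attain these lower bounds.

Part (b) also explains why $\bar\tau$ appears. If only $k,\tau,\lambda$ are constrained, we may take $\bar\tau$ of order $\epsilon^{-2}$, and order $\epsilon^{-8}$ samples become necessary. Thus $\pi_{\min}$ cannot be deleted from the earlier bound without some further moment condition.

**Proof of Theorem 1.** We reduce the theorem to a statement about perturbed tensors. Set

$$
\rho=\sqrt{\bar\tau}/\lambda\ge1,\qquad z_v=(\rho,\,h_v/\lambda)\in\mathbf R^N,\qquad a_{vj}=\mathbf E[z_v\mid y=j],
$$

where $N=k+1$. Conditional independence gives

$$
T=\mathbf E[z_1\otimes z_2\otimes z_3]=\sum_j\pi_j\,a_{1j}\otimes a_{2j}\otimes a_{3j}. \tag{4}
$$

Let $e=(1/\rho,0)$. Let $\alpha_{vj}$ be the $j$th row of $\lambda M_v^+$, with a zero prepended. Then

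$$
\begin{gathered}
\|e\|=1/\rho\le 1,\qquad\langle e,a_{vj}\rangle=1,\qquad\|a_{vj}\|\le\sqrt2\rho,\\
\langle\alpha_{vj},a_{vj'}\rangle=\mathbf 1[j=j'],\qquad\sum_j\alpha_{vj}\alpha_{vj}^\top\preceq I.
\end{gathered}\tag{5}
$$

**Proposition 1.** *Let $T$ be a sum of at most $k\le N$ terms as in (4), with positive weights of total at most one, and suppose that (5) holds. Given $k$, $e$, $\eta\in(0,1]$ and $\hat T$ with $\|\hat T-T\|\le\eta$, one can compute weights $w_j\ge0$ and vectors $b_{vj}$ of norm at most $2\rho$, for $j\le k$, such that with probability at least $1-\delta$, after relabeling,*

$$
\sum_j|w_j-\pi_j|+\frac1\rho\sum_{v,j}\pi_j\|b_{vj}-a_{vj}\|=O(\Psi),\qquad\Psi=\min_{1\le r\le k}\big(\sqrt r\,\eta+\rho^2\zeta_r\big).
$$

*Absent terms have $\pi_j=0$. The running time is $\mathrm{poly}(N,\log(\rho/(\eta\delta)))$.*

It remains to estimate $T$. The first entry of $z_1\otimes z_2\otimes z_3$ is the constant $\rho^3$. With $t_{vj}=\mathbf E[\|h_v\|^2\mid y=j]$, the total variance of this random tensor is therefore at most

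$$
\rho^6\sum_j\pi_j\Big(\prod_v(1+t_{vj}/\bar\tau)-1\Big)\le\frac{2\tau\bar\tau^2}{\lambda^6}=:V, \tag{6}
$$

because $\exp(t)-1\le2t$ on $[0,1]$.

Let $\eta=C_0\sqrt{V\log(2/\delta)/m}$ for a large constant $C_0$. If $\eta>1$, the zero estimates satisfy (3). Otherwise we use the median of means (Nemirovski and Yudin, 1983). Form $\lceil8\log(2/\delta)\rceil$ disjoint blocks of the largest possible common size $m'$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-\delta/2$ most block means are within $2\sqrt{V/m'}$ of $T$. Choose as $\hat T$ a block mean within $4\sqrt{V/m'}$ of most block means. Then $\|\hat T-T\|\le6\sqrt{V/m'}\le\eta$.

Apply Proposition 1 with $\delta/2$. Let $\hat\pi_j=w_j$, and let $\hat\mu_{vj}$ be $\lambda b_{vj}$ without its first coordinate. This proves the bound on $\mathcal E$. Since $\|\hat\mu_{vj}\|\le2\sqrt{\bar\tau}$,

$$
\|\hat\pi_j\hat\mu_{vj}-\pi_j\mu_{vj}\|\le2\sqrt{\bar\tau}\,|\hat\pi_j-\pi_j|+\pi_j\|\hat\mu_{vj}-\mu_{vj}\|. \tag{7}
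$$

Hence, after relabeling, the score of every permutation in (1) is estimated to within $6\sqrt{\bar\tau}\,\mathcal E$, and so is their maximum. ∎

The bound on $\mathcal E$ did not use that $M_v$ is square. It holds for vectors $h_v$ of any dimension at least $k$, with running time polynomial in that dimension.

**Listing and selecting classes.** We now outline the proof of Proposition 1. Write $E=\hat T-T$, and let $T\times_vu$ be the matrix obtained by contracting mode $v$ with $u$. Define the *local noise* of class $j$ by

$$
\eta_j=\frac\eta{\sqrt k}+\sum_v\|E\times_v\alpha_{vj}\|.
$$

By (5), $\sum_j\eta_j^2\le16\eta^2$. Call class $j$ *visible* if $\pi_j\ge K\eta_j$, where $K$ is a large absolute constant. Among any $r$ classes, the invisible ones have mass at most $4K\sqrt r\eta$, so we can afford to miss them.

An *atom* is a tuple $(w,b_1,b_2,b_3)$ with $w>0$, $\langle e,b_v\rangle=1$ and $\|b_v\|\le2\rho$.

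**Lemma 1.** *In time $\mathrm{poly}(N,\log(\rho/(\eta\delta)))$, one can compute a list of atoms that, with probability at least $1-\delta$, contains for every visible class $j$ an atom with*

$$
|w-\pi_j|+\pi_j\max_v\|b_v-a_{vj}\|=O(\eta_j). \tag{8}
$$

Appendix A proves the lemma. It applies even to classes whose probability is far below the total noise $\eta$. Appendix B then selects from the list. Each atom must supply vectors that play the role of the $\alpha_{vj}$, and the selected vectors must jointly obey the last inequality in (5).

> **Algorithm 1.** Risk estimation with rare classes.
>
> 1. **Input:** unlabeled samples and the numbers $\lambda,\tau,\bar\tau,\delta$.
> 2. Estimate the tensor (4) by the median of means.
> 3. List atoms by balancing, random contraction and refinement (Appendix A).
> 4. Prune the list and select atoms using program (15) (Appendix B).
> 5. **Output:** $\hat\pi$, $\hat M_v$, and the plug-in value $\hat R$ of (1), computed by maximum-weight matching.

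## 3 Extensions

Proposition 1 allows an arbitrary perturbation of the tensor, which gives several variants of Theorem 1.

**Extension 1 (Unconditional Moments).** The bound $\bar\tau$ can be replaced by a condition on unlabeled data alone. Suppose that $\mathbf E[H^p]\le\tau^p$ for some $p\ge3$. Run the algorithm with $\bar\tau=\tau m^{1/(2p-1)}$ and a larger $C_0$.

Let $t_j=\mathbf E[H\mid y=j]$. Jensen's inequality gives $\sum_j\pi_jt_j^p\le\tau^p$, so the left side of (6) is at most $7\tau\bar\tau^2/\lambda^6$. Move the classes with $t_j>\bar\tau$ from $T$ into $E$. Their contribution has norm at most

$$
\sum_{j:\,t_j>\bar\tau}\pi_j(2t_j/\lambda^2)^{3/2}\le\frac{3\tau^p\bar\tau^{3/2-p}}{\lambda^3}=\frac{3\sqrt\tau\,\bar\tau}{\lambda^3\sqrt m},
$$

which is absorbed into $\eta$. They change each score in (1) by at most $\sum_{t_j>\bar\tau}\pi_j\sqrt{3t_j}\le\sqrt{3\tau/m}$. Therefore, with probability at least $1-\delta$,

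$$
|\hat R-\tilde R|=O\Big(\tau^2\lambda^{-3}\sqrt{k\log(2/\delta)}\;m^{-(p-2)/(2p-1)}\Big).
$$

**Extension 2 (Exponential Loss).** Suppose that $L=\prod_vf_v$, as for the exponential loss. The risk under a permutation $\sigma$ is $\sum_j\pi_j\prod_v(\mu_{vj})_{\sigma(j)}$. Replacing one factor at a time shows that the plug-in estimate has error $O(\bar\tau^{3/2}\mathcal E)$.

**Extension 3 (Approximate Independence).** Suppose that $H\le\bar\tau$ almost surely. The variance bound $V$ then holds without independence, by applying the calculation in (6) pointwise. If the moment tensor and the sum in (4) differ by at most a known $\chi$, the bound on $\mathcal E$ holds with $\sqrt r\chi$ added inside the minimum.

## 4 From Estimation to Learning

Rare classes need not obstruct learning either. In logistic regression, $f_v=\theta^\top\phi_v(x_v,y)$, so

$$
R(\theta)=\mathbf E[A(\theta;x)]-\theta^\top\bar\phi,\qquad\bar\phi=\sum_v\mathbf E[\phi_v(x_v,y)].
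$$

Following Steinhardt and Liang, we treat the first term as known and use a seed model to name the classes. Their guarantee involves the risk gap between the two best labelings, which is small whenever two classes are rare. We use a margin within each class instead.

**Assumption 2 (Seed Margin).** *A model $\theta_0$ is given such that $\mathbf E[L(\theta_0;x,i)-L(\theta_0;x,j)\mid y=j]\ge\gamma>0$ for all $i\ne j$.*

**Theorem 3.** *Let $k\ge2$. Suppose that Assumptions 1 and 2 hold, that (2) holds at $\theta_0$, and that $\mathbf E[\sum_{v,i}\|\phi_v(x_v,i)\|^2\mid y=j]\le B^2$ for all $j$. From*

$$
m=O\left(\frac{k\,\bar\tau^4B^2D^2}{\lambda^6\gamma^2}\cdot\frac{\log(2/\delta)}{\epsilon^2}\right)
$$

*samples, one can compute in polynomial time a vector $\hat\phi$ with the following property. With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\mathbf E[A(\theta;x)]-\theta^\top\hat\phi$ over $\|\theta\|\le D$ satisfies $R(\hat\theta)\le\min_{\|\theta\|\le D}R(\theta)+\epsilon$.*

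*Proof.* Append the $k$ blocks $\sqrt{\bar\tau}\,\phi_v(x_v,i)/B$ to the seed model's vector $h_v$. This does not decrease $\sigma_k(M_v)$, and both moment bounds in (2) hold with $2\bar\tau$. Apply Theorem 1, and index its output by the relabeling that attains $\mathcal E$.

Let $\sigma$ maximize the estimated seed score in (1). Every score has error $O(\sqrt{\bar\tau}\mathcal E)$, so Assumption 2 gives

$$
\gamma\sum_{j:\,\sigma(j)\ne j}\pi_j=O(\sqrt{\bar\tau}\,\mathcal E).
$$

Define $\hat\phi$ by summing feature block $\sigma(j)$ of $\hat\pi_j\hat\mu_{vj}$ over $v,j$ and multiplying by $B/\sqrt{\bar\tau}$. By (7), estimation contributes error $O(B\mathcal E)$. Mislabeling contributes $O(B)$ times the mislabeled mass. Since $\gamma=O(\sqrt{\bar\tau})$, we get $\|\hat\phi-\bar\phi\|=O(B\sqrt{\bar\tau}\mathcal E/\gamma)$.

The estimated objective differs from $R$ by at most $D\|\hat\phi-\bar\phi\|$ on the ball, so the excess risk is at most twice this. Now use (3) with $r=k$. ∎

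## 5 Discussion

With three independent views and bounded class-conditional moments, the risk can be estimated at the parametric rate uniformly over all class distributions. The smallest class probability matters for recovering every column of $M_v$, but the risk needs those columns only on average.

The result has limitations. The algorithm takes $\lambda,\tau,\bar\tau$ as inputs. Its running time is a polynomial of large degree, and we have not tested it empirically. Our optimality claims concern constant confidence and the case $r=k$ of (3). Two questions remain.

**Open question.** For the risk itself, where between $k/\log k$ and $k$ does the optimal dependence on the number of classes lie?

**Open question.** What is the optimal rate under power-law class probabilities, and can it be attained in polynomial time?

## A Proof of Lemma 1

Constants hidden in $O(\cdot)$ in the error bounds below do not depend on $K$. We fix a visible class $j$ and omit its index, except in $\eta_j$. By the definition of local noise,

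$$
\|\hat T\times_1\alpha_1-\pi a_2a_3^\top\|\le\eta_j,
$$

and likewise in the other two modes.

The algorithm tries every power of two $p\in[\eta/\sqrt k,1]$. We analyze a choice for which $\omega=\pi/p\in[1,2]$.

**Balancing.** Let $P_{vv'}$ be $\hat T/p$ contracted with $e$ in the remaining mode, with rows indexed by mode $v$. For invertible matrices $g_1,g_2,g_3$, put

$$
\begin{gathered}
S=(g_1\otimes g_2\otimes g_3)\hat T/p,\qquad Q_{vv'}=g_vP_{vv'}g_{v'}^\top,\\
H_v=S_{(v)}S_{(v)}^\top+\sum_{v'\ne v}Q_{vv'}Q_{vv'}^\top+g_vg_v^\top,
\end{gathered}
$$

where $S_{(v)}$ is the $N\times N^2$ flattening along mode $v$. Start from $g_v=I/\Lambda$, with $\Lambda=2+\|\hat T\|/p$. While some $H_v$ has an eigenvalue outside $[0.99,1.01]$, replace $g_v$ by $H_v^{-1/2}g_v$.

The potential

$$
\|S\|^2+\sum_{v<v'}\|Q_{vv'}\|^2+\sum_v\big(\|g_v\|^2-\log\det(g_vg_v^\top)\big)
$$

is nonnegative and initially $O(N\log\Lambda)$. Each update lowers it by $\operatorname{tr}H_v-N-\log\det H_v$, which is at least a positive absolute constant. The loop therefore ends after $O(N\log\Lambda)$ updates. This is within the time bound because $\|\hat T\|\le3\rho^3+1$.

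At termination, $\|g_v\|_{\rm op}^2\le1.01$. Consequently $H_v\preceq O(\Lambda^2)g_vg_v^\top$, which gives $\|g_v^{-1}\|_{\rm op}=O(\Lambda)$.

**Balancing makes the class well conditioned.** Put

$$
a_v'=g_va_v,\qquad\alpha_v'=g_v^{-\top}\alpha_v,\qquad s_v=\|a_v'\|,\qquad L_v=\|\alpha_v'\|,\qquad\bar\alpha_v=\alpha_v'/L_v.
$$

We claim that

$$
1/21\le s_v\le3,\qquad L_v\le21. \tag{9}
$$

Let $\nu=3/K\le0.01$. Since $\eta_j/p\le2/K$, we have

$$
\|S\times_2\alpha_2'-\omega a_1'a_3'^\top\|\le\nu,\qquad\|Q_{12}\alpha_2'-\omega a_1'\|\le\nu, \tag{10}
$$

and the same for every ordering of the modes. Expanding $0.99L_2^2\le\alpha_2'^\top H_2\alpha_2'$ and using $\|\alpha_2\|\le1\le\omega$ gives

$$
L_2\le1.03\,\omega\sqrt{(1+s_1^2)(1+s_3^2)}. \tag{11}
$$

Suppose that $s_1>3$. Let $\bar a=a_1'/s_1$ and $Y=S\times_1\bar a$. By (10) and (11),

$$
\big(\|Y^\top\bar\alpha_2\|^2+\|Q_{21}\bar a\|^2\big)^{1/2}\ge\frac{\omega s_1\sqrt{1+s_3^2}-2\nu}{L_2}>0.9.
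$$

Symmetrically, $\|Y\bar\alpha_3\|^2+\|Q_{31}\bar a\|^2>0.81$. Since $\|Q_{vv'}\|_{\rm op}^2\le1.01$, (10) also gives $L_2,L_3\ge0.99\omega s_1$. Hence

$$
|\bar\alpha_2^\top Y\bar\alpha_3|\le\frac{\omega s_1}{L_2L_3}+\frac\nu{L_2}\le0.35.
$$

Counting one row and one column of $Y$ in suitable orthonormal bases shows that

$$
\|Y\|^2\ge\|Y^\top\bar\alpha_2\|^2+\|Y\bar\alpha_3\|^2-(\bar\alpha_2^\top Y\bar\alpha_3)^2.
$$

It follows that $\bar a^\top H_1\bar a\ge1.62-0.35^2>1.01$, a contradiction. By symmetry, every $s_v\le3$. Then (11) gives $L_v\le21$, and $s_vL_v\ge\langle a_v,\alpha_v\rangle=1$ completes the proof of (9).

**Random contraction.** We use the following inequality (Tropp, 2015, Theorem 4.1.1). For fixed $N\times N$ matrices $B_i$ and independent standard Gaussians $\xi_i$,

$$
\mathbf E\Big\|\sum_i\xi_iB_i\Big\|_{\rm op}\le\sqrt{2\log(2N)\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|_{\rm op},\Big\|\sum_iB_i^\top B_i\Big\|_{\rm op}\Big\}}.
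$$

For the slices of $S$, the maximum is at most $1.01$.

Draw $\xi\sim\mathcal N(0,I)$ and write $\xi=t\bar\alpha_1+\xi^\perp$. By the Jensen and Markov inequalities, $\|S\times_1\xi^\perp\|_{\rm op}\le3\sqrt{\log(2N)}$ with probability at least $1/2$. Independently, $t\ge K\sqrt{\log(2N)}$ with probability $N^{-O(K^2)}$. On both events, (9) and (10) show that $S\times_1\xi$ is a multiple of

$$
a_2'a_3'^\top+Z,\qquad\|Z\|_{\rm op}=O(1/K).
$$

Let $\hat a_2$ be its top left singular vector. The second singular value of the displayed matrix is at most $\|Z\|_{\rm op}$, so $s_3\operatorname{dist}(a_2',\mathbf R\hat a_2)\le2\|Z\|_{\rm op}$.

A *trial* performs this construction independently for each mode and gives the three vectors random signs. With probability $N^{-O(K^2)}$, it yields

$$
\|\hat a_v-a_v'/s_v\|=O(1/K)\qquad(v=1,2,3).
$$

We run $N^{O(K^2)}\log(2k/\delta)$ trials for each $p$. With probability at least $1-\delta$, every visible class has a successful trial. The rest of the proof analyzes such a trial.

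**Refinement.** The next lemma improves a pair of approximate directions. All lines pass through the origin, and $\Pi_\ell^\perp$ is the projection orthogonal to $\ell$.

**Lemma 2.** *Let $\langle b,\beta\rangle=\langle c,\gamma\rangle=1$ and $\|\beta\|,\|\gamma\|\le21$. Let $\ell,\ell'$ be lines within distance $d$ of $b,c$, respectively. Suppose that*

$$
\|X\gamma-b\|\le\chi,\qquad\|X^\top\beta-c\|\le\chi,\qquad\|\Pi_\ell^\perp X\Pi_{\ell'}^\perp\|\le\chi.
$$

*If $d$ and $\chi$ are below a small absolute constant, then $X\ell'$ and $X^\top\ell$ are lines within $O(d^2+\chi)$ of $b$ and $c$.*

*Proof.* Let $\hat b,\hat c$ be the projections of $b,c$ onto $\ell,\ell'$. Both have norm at least $1/22$. Decompose $X$ orthogonally as

$$
X=n\hat b\hat c^\top+q\hat c^\top+\hat bq'^\top+D,\qquad q\perp\hat b,\quad q'\perp\hat c,\quad D=\Pi_\ell^\perp X\Pi_{\ell'}^\perp.
$$

The part of $X\gamma-b$ orthogonal to $\ell$ gives $\langle\hat c,\gamma\rangle q=b-\hat b+O(\chi)$. As $\langle\hat c,\gamma\rangle=1+O(d)$, we get $q=b-\hat b+O(d^2+\chi)$. Similarly, $q'=c-\hat c+O(d^2+\chi)$.

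The part along $\ell$ gives $n\langle\hat c,\gamma\rangle+\langle q',\gamma\rangle=1+O(\chi)$, so $n=1+O(d+\chi)$. The line $X\ell'$ therefore contains $\hat b+q/n=b+O(d^2+\chi)$. The other line is symmetric. ∎

We apply the lemma repeatedly while moving from the balanced coordinates back to the original ones. Define the convex set

$$
\mathcal U=\{u:\|g_1^{-\top}u\|\le21,\ \langle g_1^{-\top}u,\hat a_1\rangle\ge1/4\}.
$$

For large $K$, (9) shows that $\alpha_1\in\mathcal U$, and that every $u\in\mathcal U$ has $\|u\|\le22$ and $\langle u,a_1\rangle\ge1/105$.

For $0<t\le1$, let $G_v=(g_v^\top g_v+t^2I)^{1/2}$. Then $\|G_v\|_{\rm op}\le2$ and $\|G_v^{-1}\alpha_v\|\le21$. We maintain lines $\ell_2,\ell_3$, with error

$$
d=\max_{v=2,3}\operatorname{dist}(G_va_v,G_v\ell_v).
$$

Initially, $\ell_v=\mathbf Rg_v^{-1}\hat a_v$, and $t$ is the largest power of two not exceeding $1$ or any $\sigma_{\min}(g_v)$. Thus $d=O(1/K)$. One round consists of three steps.

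1. Choose $u\in\mathcal U$ to minimize $\|\Pi^\perp_{G_2\ell_2}X_u\Pi^\perp_{G_3\ell_3}\|$, where $X_u=G_2(\hat T\times_1u)G_3$.
2. Simultaneously replace $\ell_2$ by $G_2^{-1}X_uG_3\ell_3$ and $\ell_3$ by $G_3^{-1}X_u^\top G_2\ell_2$.
3. Replace $t$ by $\min(2t,1)$.

Since $\alpha_1\in\mathcal U$, the minimum in step 1 is at most $\pi d^2+4\eta_j$. Also,

$$
\hat T(u,\cdot,\alpha_3)=\pi\langle u,a_1\rangle a_2+O(\eta_j),
$$

and likewise with modes 2 and 3 exchanged. Lemma 2 therefore applies to $X=X_u/(\pi\langle u,a_1\rangle)$, with

$$
b=G_2a_2,\quad c=G_3a_3,\quad\beta=G_2^{-1}\alpha_2,\quad\gamma=G_3^{-1}\alpha_3,\quad\chi=O(d^2+\eta_j/\pi).
$$

Step 3 at most doubles distances. For large $K$, the bound $d=O(1/K)$ is thus preserved, and each round replaces $d$ by at most $d/2+O(\eta_j/\pi)$.

After $O(\log\Lambda)$ rounds we have $t=1$. Run $1+\lceil\log_2(\sqrt k/\eta)\rceil$ further rounds. Since $\eta_j/\pi\ge\eta/\sqrt k$, we have $d=O(\eta_j/\pi)$ both before and after the last round.

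**Forming the atom.** Now $G_v\succeq I$, so $\ell_v$ contains a point within Euclidean distance $d$ of $a_v$. Its inner product with $e$ is $1+O(d/\rho)$. As $\|a_v\|\le\sqrt2\rho$, the point $b_v\in\ell_v$ with $\langle e,b_v\rangle=1$ satisfies $\|b_v-a_v\|=O(d)$. In particular, $\|b_v\|\le2\rho$. A second run with the modes permuted gives $b_1$.

Let $u$ be the last minimizer in the first run. Contract the decomposition in the proof of Lemma 2 with $G_2^{-1}e$ and $G_3^{-1}e$. These vectors have norm at most one, and their inner products with $\hat b$ and $\hat c$ are $1+O(d)$. Hence

$$
\hat T(u,e,e)=\langle u,a_1\rangle\big(\pi+O(\eta_j)\big).
$$

The weight $w=\hat T(u,e,e)/\langle u,b_1\rangle$ is therefore $\pi+O(\eta_j)$, which proves (8).

The algorithm lists the results of all trials, discarding any that are undefined or are not atoms. ∎

## B Proof of Proposition 1

**A preliminary inequality.** If $\langle e,b\rangle=\langle e,b'\rangle=1$ and $\|b'\|\le3\rho$, then for all real $t,t'$,

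$$
|t|\,\|b-b'\|\le4\|tb-t'b'\|. \tag{12}
$$

To see this, apply $I-b'e^\top$, whose operator norm is at most four, to $tb-t'b'$.

**Witnesses.** Fix an atom and a triple $u=(u_1,u_2,u_3)$. There is a unique decomposition

$$
\hat T\times_1u_1=nb_2b_3^\top+qb_3^\top+b_2q'^\top+D,\qquad q,q'\perp e,\quad De=D^\top e=0. \tag{13}
$$

Its pieces are obtained by applying $e^\top$ and $I-b_ve^\top$ to the two modes. These maps have operator norm at most three, and the pieces are linear in $u_1$. There are analogous decompositions for $u_2$ and $u_3$.

The *defect* $\kappa(u)$ is the maximum, over the three modes, of

$$
|n-w|,\qquad\|q\|,\qquad\|q'\|,\qquad\|D\|,\qquad w|\langle u_v,b_v\rangle-1|.
$$

It is convex in $u$. Call $u$ a *witness* if all $\|u_v\|\le1$ and $\kappa(u)\le w/100$.

If an atom satisfies (8) for a visible class $j$, then $(\alpha_{1j},\alpha_{2j},\alpha_{3j})$ has defect $O(\eta_j)$. This follows by substituting $a_{vj}=b_v+(a_{vj}-b_v)$ into (13) and noting that $a_{vj}-b_v\perp e$. For large $K$, this triple is a witness.

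For any witness of defect $\kappa$, put $\tilde b_2=b_2+q/n$ and $\tilde b_3=b_3+q'/n$. Then

$$
\hat T\times_1u_1=n\tilde b_2\tilde b_3^\top+D_1,\qquad\|D_1\|\le2\kappa,\qquad\|\tilde b_v-b_v\|\le\frac{2\kappa}w\le\frac1{50}. \tag{14}
$$

The vectors $\tilde b_v$ satisfy the hypotheses of (12). The other two modes have their own versions of (14), with remainders $D_2$ and $D_3$.

The next two lemmas describe atoms that are near a class and atoms that are far from all classes.

**Lemma 3.** *If an atom has a witness of defect $\kappa$ and $\|b_3-a_{3j}\|\le2/3$, then*

$$
|w-\pi_j|+w\max_v\|b_v-a_{vj}\|=O(\kappa+\eta_j).
$$

*Proof.* Put $\Delta=\kappa+\eta_j$ and omit the index $j$. Evaluating $\hat T(u_1,\cdot,\alpha_3)$ by (14) and by the definition of $\eta_j$ gives

$$
n\langle\tilde b_3,\alpha_3\rangle\tilde b_2=\pi\langle u_1,a_1\rangle a_2+O(\Delta).
$$

Since $\langle\tilde b_3,\alpha_3\rangle>1/4$, (12) and (14) give $w\|b_2-a_2\|=O(\Delta)$. Using $u_2$ gives the same bound for $b_1$.

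Next, evaluating $\hat T(u_1,\alpha_2,\cdot)$ in both ways gives

$$
n\langle\tilde b_2,\alpha_2\rangle\tilde b_3=\pi\langle u_1,a_1\rangle a_3+O(\Delta).
$$

The coefficient on the left is $w+O(\Delta)$, and $\|\tilde b_3-a_3\|\le1$. Thus (12) yields $w\|b_3-a_3\|=O(\Delta)$.

Finally, let $t=\langle u_3,a_3\rangle$. We have $t>1/4$ and $wt=w+O(\Delta)$. Evaluating $\hat T(e,\alpha_2,u_3)$ in both ways gives $\pi t=w+O(\Delta)$. Hence $\pi-w=O(\Delta)$. ∎

**Lemma 4.** *Suppose that an atom has a witness $u$ of defect $\kappa$, and that $\|b_3-a_{3j}\|>1/4$ for every $j$. With $\varphi=\kappa+\|E\times_1u_1\|$,*

$$
w^2\sum_j\langle\tilde b_3,\alpha_{3j}\rangle^2=O(\varphi^2).
$$

*Proof.* Let $t_j=\pi_j\langle u_1,a_{1j}\rangle$. By (14),

$$
\sum_jt_ja_{2j}a_{3j}^\top=n\tilde b_2\tilde b_3^\top+Z,\qquad\|Z\|\le2\varphi.
$$

Multiply on the left by $\alpha_{2j}^\top$. Since $\|\tilde b_3-a_{3j}\|>1/5$, (12) gives $|t_j|\le20\|Z^\top\alpha_{2j}\|$. Multiplying instead by $e^\top$ on the left and $\alpha_{3j}$ on the right gives

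$$
n\langle\tilde b_3,\alpha_{3j}\rangle=t_j-e^\top Z\alpha_{3j}.
$$

Square, sum over $j$, and use (5). ∎

**Pruning.** Condition on the event of Lemma 1. Discard atoms without a witness, and scan the rest in increasing order of their minimum defect over witnesses. Keep an atom if its $b_3$ is more than $1/2$ from that of every atom already kept.

Call a kept atom *genuine for $j$* if $\|b_3-a_{3j}\|\le1/4$, and *spurious* if it is genuine for no class. Each class has at most one genuine atom. Each atom is genuine for at most one class, since (5) implies $\|a_{3j}-a_{3j'}\|\ge1$ for $j\ne j'$.

Let $j$ be visible. Its atom from Lemma 1 was either kept or displaced by an earlier one. In both cases, some kept atom has a witness of defect $O(\eta_j)$ and satisfies

$$
\|b_3-a_{3j}\|\le1/2+O(1/K)\le2/3.
$$

By Lemma 3, this atom satisfies (8), with a larger absolute constant. For large $K$, it is genuine for $j$ and has the witness $(\alpha_{1j},\alpha_{2j},\alpha_{3j})$, of defect $O(\eta_j)$. We now fix $K$.

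**The selection program.** Index the kept atoms by $i$. For $1\le r\le k$, maximize $\sum_is_iw_i$ over numbers $s_i\in[0,1]$ and witnesses $u^i$, subject to

$$
\sum_is_i\le r,\qquad\sum_is_i\kappa_i(u^i)^2\le C_1\eta^2,\qquad\sum_is_iu_v^iu_v^{i\top}\preceq I\quad(v=1,2). \tag{15}
$$

This is a semidefinite program in the variables $(s_i,s_iu^i)$. Indeed, $s_i\kappa_i(u^i)$ is a maximum of norms of linear functions of these variables, and the last two constraints can be written using Schur complements.

Let $V_r$ be the optimal value and let $W=\sum_j\pi_j$. Consider the visible classes among the $r$ most likely. Give their genuine atoms $s_i=1$ and the witnesses $\alpha_{vj}$, and set all other $s_i$ to zero. By (5) and $\sum_j\eta_j^2\le16\eta^2$, this is feasible for a large absolute constant $C_1$. The Cauchy–Schwarz inequality then gives

$$
V_r\ge W-\zeta_r-O(\sqrt r\,\eta). \tag{16}
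$$

Write $j(i)$ for the class of a genuine atom $i$.

**Lemma 5.** *For an absolute constant $C_2$, every feasible point of (15) satisfies*

$$
\sum_{i\text{ spurious}}s_iw_i+\sum_{i\text{ genuine}}s_i\Big(|w_i-\pi_{j(i)}|+w_i\max_v\|b_v^i-a_{vj(i)}\|\Big)\le C_2(\sqrt r\,\eta+\Psi).
$$

*Proof.* Put $\varphi_i=\kappa_i(u^i)+\|E\times_1u_1^i\|$. The constraints imply

$$
\sum_is_i\varphi_i^2=O(\eta^2),\qquad\sum_is_i\varphi_i=O(\sqrt r\,\eta).
$$

Also, $\sum_{i\text{ genuine}}s_i\eta_{j(i)}\le4\sqrt r\eta$, so Lemma 3 bounds the genuine part. Spurious atoms with $w_i\le\varphi_i$ contribute $O(\sqrt r\eta)$. Let $\mathcal I$ be the set of remaining spurious atoms. We claim that

$$
\sum_{i,i'\in\mathcal I}s_is_{i'}\sum_j\hat T(u_1^i,u_2^{i'},\alpha_{3j})^2=O(\eta^2). \tag{17}
$$

For $i=i'$, the inner sum is $O(\varphi_i^2)$ by (14), Lemma 4 and $|\langle\tilde b_2^i,u_2^i\rangle|\le2$. These terms contribute $O(\eta^2)$.

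For $i\ne i'$, use (14) for atom $i$ and its mode-2 version for atom $i'$. For some scalars $t,t'$,

$$
\hat T(u_1^i,u_2^{i'},\cdot)=t\,\tilde b_3^i+D_1^{i\top}u_2^{i'}=t'\,b'+D_2^{i'\top}u_1^i,
$$

where $\langle e,b'\rangle=1$ and $\|b'-b_3^{i'}\|\le1/50$. Pruning ensures $\|\tilde b_3^i-b'\|>2/5$. Thus (12) gives

$$
t=O\big(\|D_1^{i\top}u_2^{i'}\|+\|D_2^{i'\top}u_1^i\|\big).
$$

Since $w_i>\varphi_i$, Lemma 4 gives $\sum_j\langle\tilde b_3^i,\alpha_{3j}\rangle^2=O(1)$. The inner sum in (17) is therefore

$$
O\big(\|D_1^{i\top}u_2^{i'}\|^2+\|D_2^{i'\top}u_1^i\|^2\big).
$$

Multiply by $s_is_{i'}$ and sum. By the matrix constraints in (15), the result is $O(\sum_is_i(\|D_1^i\|^2+\|D_2^i\|^2))=O(\eta^2)$. This proves (17).

With $E$ in place of $\hat T$, the left side of (17) is at most $\eta^2$, by (5) and (15). Hence (17) also holds for $T$.

Let $U_v$ have columns $\sqrt{s_i}u_v^i$ for $i\in\mathcal I$, and put

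$$
\gamma_j=\pi_j\|U_1^\top a_{1j}\|\,\|U_2^\top a_{2j}\|.
$$

Because $T\times_3\alpha_{3j}=\pi_ja_{1j}a_{2j}^\top$, (17) for $T$ says that $\sum_j\gamma_j^2=O(\eta^2)$. Also, $\gamma_j\le2\rho^2\pi_j$, since $\|U_v\|_{\rm op}\le1$. Let $r^*$ attain the minimum defining $\Psi$. Using the first bound on the $r^*$ most likely classes and the second on the rest gives $\sum_j\gamma_j=O(\Psi)$.

Finally, (14) gives $w_i=T(u_1^i,u_2^i,e)+O(\varphi_i)$. Therefore

$$
\sum_{i\in\mathcal I}s_iw_i=\sum_j\pi_j\langle U_1^\top a_{1j},U_2^\top a_{2j}\rangle+O(\sqrt r\,\eta)\le\sum_j\gamma_j+O(\sqrt r\,\eta).\qquad∎
$$

**Choosing $r$ and rounding.** Choose $\hat r$ to maximize $V_r-2C_2\sqrt r\eta$, and take an optimal solution of the corresponding program. Applying (16) at $r^*$ gives

$$
V_{\hat r}-2C_2\sqrt{\hat r}\,\eta\ge W-O(\Psi).
$$

Let $\bar s_j$ be the value of $s_i$ on the genuine atom of class $j$, or zero if there is none. Lemma 5 gives $V_{\hat r}\le\sum_j\bar s_j\pi_j+C_2(\sqrt{\hat r}\eta+\Psi)$. Combining the two inequalities,

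$$
\sum_j(1-\bar s_j)\pi_j+C_2\sqrt{\hat r}\,\eta=O(\Psi).
$$

Select the atoms with $s_i\ge1/2$. The classes without a selected atom have mass $O(\Psi)$. By Lemma 5, the selected spurious atoms have total weight $O(\Psi)$, and the selected genuine atoms have total error $O(\Psi)$.

If more than $k$ atoms are selected, retain the $k$ heaviest. The number dropped is at most the number of selected spurious atoms, so the dropped weight is $O(\Psi)$. The classes that lose their atoms therefore also have mass $O(\Psi)$. If fewer than $k$ are selected, pad with zero weights and zero vectors.

Match each retained genuine atom to its class, and match the remaining indices arbitrarily. An arbitrary pair contributes $O(w+\pi_j)$ to the error in Proposition 1. A genuine pair satisfies

$$
\pi_j\|b_v-a_{vj}\|\le w\|b_v-a_{vj}\|+4\rho|w-\pi_j|.
$$

Summing over all pairs gives $O(\Psi)$. ∎

## C Proof of Theorem 2

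**A family of instances.** Take $x_v=h_v\in\mathbf R^k$, $f_v(x_v,i)=(x_v)_i$ and $A=0$. Let $\mathbf e_j$ denote the coordinate vectors, and put

$$
J=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad q=\frac\tau{2\bar\tau},\qquad B=\sqrt{\bar\tau/24},\qquad\Delta=\frac\lambda B\le\frac18.
$$

The first $2J$ classes form $J$ pairs, each of total probability $q/J$. The remaining one or two classes share the mass $1-q$ equally, and such a class $j$ has $h_v=\lambda\mathbf e_j$.

Pair $i$ has a parameter $\psi=\psi_i\in[-1,1]$. Define $g>0$ by $g-1/g=\psi$, and let

$$
\varphi(\psi)=\frac g{1+g^2}=\frac1{\sqrt{4+\psi^2}},\qquad t=\frac1{1+g^2}=\frac{1-\psi\varphi(\psi)}2.
$$

Its two classes have relative weights $t$ and $1-t$. Within either class,

$$
h_v=B\big(2\mathbf e_{2i-1}+(1+\xi_v)\mathbf e_{2i}\big),
$$

where the $\xi_v$ are independent signs. Their mean is $\Delta g$ in the first class and $-\Delta/g$ in the second.

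We have $H\le\bar\tau$ and $\mathbf E[H]\le q\bar\tau+3\lambda^2\le\tau$. Each $M_v$ is block diagonal. A pair's block has determinant of absolute value $2B^2\Delta(g+1/g)\ge4B^2\Delta$ and norm at most $4B$. Its least singular value is thus at least $\lambda$, so (2) holds.

An observation from pair $i$ reveals only $i$ and the three signs. Averaging over the two classes shows that the signs have law

$$
p_\psi(\xi)=\tfrac18\big(1+\Delta^2(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)+\Delta^3\psi\,\xi_1\xi_2\xi_3\big)\ge\tfrac1{16}. \tag{18}
$$

In particular, $\mathrm{KL}(p_\psi\|p_{\psi'})\le\chi^2(p_\psi\|p_{\psi'})\le2\Delta^6(\psi-\psi')^2$.

**Proof of (a).** Let $\omega=500\epsilon/q\le1$. By the Varshamov–Gilbert bound, $\{0,\omega\}^J$ contains at least $2^{J/8}$ vectors with pairwise Hamming distance at least $J/8$. Compare instances and estimates by the pseudometric

$$
d=\min_\sigma\sum_j\|\pi_j\mu_{1j}-\pi'_{\sigma(j)}\mu'_{1\sigma(j)}\|.
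$$

Coordinate $2i-1$ of $\pi_j\mu_{1j}$ equals $(qB/J)(1\mp\psi_i\varphi(\psi_i))$ for the two classes of pair $i$, and zero for all other classes. If two instances differ at pair $i$, that pair contributes at least $qB\omega/(3J)$ under every permutation. Distinct instances therefore have

$$
d\ge qB\omega/24>4\sqrt{\bar\tau}\,\epsilon.
$$

An estimator may be assumed to have $\|\hat\mu_{vj}\|\le\sqrt{\bar\tau}$, since projection onto this ball does not increase $\mathcal E$. By (7), an estimate with $\mathcal E\le\epsilon$ is within $2\sqrt{\bar\tau}\epsilon$ of the truth in $d$, and so identifies the instance.

The divergence between the laws of any two samples is at most $2mq\Delta^6\omega^2$. For large $k$, Fano's inequality forces this to be $\Omega(J)$. Hence

$$
m=\Omega\Big(\frac{Jq}{\Delta^6\epsilon^2}\Big)=\Omega\Big(\frac{k\tau\bar\tau^2}{\lambda^6\epsilon^2}\Big).
$$

**Proof of (b).** The score matrix in (1) is nonnegative and block diagonal, so an optimal matching can be chosen within blocks. In units of $3qB/J$, the two matchings of a pair have scores $3/2\pm\varphi(\psi)(\psi/2+\Delta)$. Thus

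$$
\tilde R=\text{constant}-\frac{3qB}{2J}\sum_{i=1}^J\varphi(\psi_i)\,|\psi_i+2\Delta|. \tag{19}
$$

We use the following consequence of Lemma 1 of Cai and Low (2011) and Bernstein's theorem on approximating $|x|$. For each even $L\ge2$, there are two probability measures on $[-1,1]$ whose moments agree up to order $L$ and whose values of $\mathbf E|X|$ differ by at least $c_0/L$, where $c_0>0$ is absolute.

Take $L=2\lceil\log_2k\rceil$. Define two priors by setting $\psi_i=-2\Delta+\omega X_i$, with the $X_i$ drawn independently from one measure or the other. Each summand in (19) equals $\omega\varphi(-2\Delta)|X_i|+O(\omega^2)$. For small absolute constants $c_1,c_2$, the prior means of $\tilde R$ therefore differ by at least $c_1qB\omega/L$ whenever $\omega\le c_2/L$.

Set

$$
\omega=\frac{8\epsilon L}{c_1qB},
$$

which is admissible by the hypothesis on $\epsilon$. The prior means then differ by at least $8\epsilon$, while each prior standard deviation is $O(\epsilon L/\sqrt J)$. For large $k$, under either prior, $\tilde R$ is within $\epsilon$ of its mean with probability at least $0.95$. A successful estimator thus distinguishes the priors with both error probabilities at most $0.3$. The two laws of the data must have total variation distance at least $0.4$.

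We now bound this distance. The number $m_i$ of observations from pair $i$ is $\mathrm{Bin}(m,q/J)$, and the joint law of the pair memberships does not depend on the prior. Condition on these memberships. By (18), the likelihood ratio for pair $i$ relative to $p_{-2\Delta}$ is

$$
\prod_{l=1}^{m_i}(1+\omega\Delta^3X_iY_l),
$$

where the $Y_l$ are independent copies of $\xi_1\xi_2\xi_3/(8p_{-2\Delta}(\xi))$. Under the reference law, $\mathbf EY_l=0$ and $\mathbf EY_l^2\le2$.

Expand the product and average over $X_i$. Terms of degree at most $L$ agree under the two priors, and products over distinct subsets of the $Y_l$ are orthogonal. By the Cauchy–Schwarz inequality, the total variation distance for pair $i$ is at most

$$
\Big(\sum_{d>L}\binom{m_i}d(2\omega^2\Delta^6)^d\Big)^{1/2}.
$$

Sum over pairs, and use Jensen's inequality together with $\mathbf E\binom{m_i}d\le(mq/J)^d/d!$. The total distance is at most

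$$
J\Big(\sum_{d>L}\frac{\Gamma^d}{d!}\Big)^{1/2},\qquad\Gamma=\frac{2mq\omega^2\Delta^6}J.
$$

If $\Gamma\le L/12$, each summand is at most $4^{-d}$, and the distance is at most $J2^{-L}\le1/k<0.4$. This is impossible, so $\Gamma>L/12$. Substituting the parameters gives

$$
m=\Omega\Big(\frac{JqB^8}{L\lambda^6\epsilon^2}\Big)=\Omega\Big(\frac k{\log k}\cdot\frac{\tau\bar\tau^3}{\lambda^6\epsilon^2}\Big).\qquad∎
$$
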